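# Successor, Order, Squaring and Cubing Suffice to Learn All Recursive Functions via Queries

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Gasarch and Smith [9] studied machines that learn a recursive function by asking a teacher first order questions about it. They found that the language of the questions is decisive. With plus and times, one machine can learn all the recursive functions. With successor and less than, no machine can. Gasarch, Pleszkoch and Solovay [8] extended the negative result to plus and less than, and Gasarch and Hird [7] extended it further. These examples suggest that a learner who is to learn everything must be able to talk about arithmetic.

We show that much less is enough. *All recursive functions can be learned from existential questions that use only successor, less than, squaring and cubing.* Addition is not definable in this language. Nevertheless, Hilbert's tenth problem is unsolvable in it: no algorithm decides whether a finite system of conditions

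$$y=x+1,\qquad y=x^2,\qquad y=x^3,\qquad x<y$$

has a solution in natural numbers. The full first order theory of the language is much simpler than true arithmetic. Its Turing degree is exactly $\mathbf 0''$.

This example is the middle case of a classification. Each of the three languages of [9] is, up to definability, obtained by adding polynomial operations to successor and less than. We consider any finite set of polynomials with natural coefficients, and we find three kinds of behavior. The recursive functions cannot all be learned, or they can be learned but with no bound on mind changes, or they can be learned with no mind changes at all. The corresponding theories have degrees $\mathbf 0$, $\mathbf 0''$ and $\mathbf 0^{(\omega)}$. The classification omits one family of languages, in which all the polynomials are unary and some are not monic. For monic unary polynomials, everything can be learned exactly when two of the degrees are multiplicatively independent.

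The closest earlier work concerns decidability. Semenov [18] proved decidability for less than together with one function from a large class of monotone functions, which includes each of our unary polynomials. Karimov, Nieuwveld and Ouaknine [13] recently proved undecidability for less than together with certain oscillating functions, such as Euler's. Their criterion asks that the function realize arbitrary permutations, which a monotone function cannot do. The undecidability theorems of Hieronymi and Schulz [12], for powers of two independent bases, and of Brown and Konieczny [2], for rounded functions such as $x^{3/2}$, have addition in the language. We know of no earlier proof that less than with squaring and cubing is undecidable, even with unrestricted quantifiers.

Our proof uses a fact also exploited in [2]: a function like $x^{3/2}$ is nearly an arithmetic progression on short intervals. Composing two polynomials of independent degrees gives many such progressions, and a question can say that two of them nearly coincide somewhere. This lets a question describe a configuration of lines in the plane. Such configurations encode polynomial equations, an idea that goes back to von Staudt and underlies Mnëv's theorem [16].

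## II. Technical Summary

We use the model of [9]. A *query language* $L$ has the logical symbols, equality, a numeral for each member of $\mathbb N$, a symbol $\mathcal F$ for the unknown function, and the additional symbols by which it is named. A *query inference machine* (QIM) asks whether sentences of $L$ are true, receives correct answers, and outputs programs from time to time. It learns $f$ if these programs converge to a program for $f$.

$QEX[L]$ is the collection of sets of functions learned by some QIM using $L$. In $Q_iEX[L]$ the queries have at most $i$ blocks of quantifiers. A subscript $c$ on $EX$ allows at most $c$ mind changes. $\mathcal R$ is the set of all recursive functions. $Th(L)$ is the set of true sentences of $L$ that do not mention $\mathcal F$, and the *existential theory* of $L$ consists of the existential ones.

A *polynomial language* is a language $[S,<,\mathcal P]$, where $S$ is successor and $\mathcal P$ is a finite set of nonconstant polynomials with coefficients in $\mathbb N$. Only variables that actually occur in a polynomial are counted. The language is *unary* if every member of $\mathcal P$ has one variable. Integers $d,d'$ are *independent* if $d,d'\ge2$ and $\log d/\log d'$ is irrational. There are three types.

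* *Type I.* Either every member of $\mathcal P$ has degree 1, or the language is unary and all the leading monomials are iterates of one monomial $\mu(x)=ax^d$, with integers $a\ge1$ and $d\ge2$. The iterate $\mu^0(x)=x$ is allowed.
* *Type II.* The language is unary and two members of $\mathcal P$ have independent degrees.
* *Type III.* Some member of $\mathcal P$ has at least two variables, and some member has degree at least 2.

A polynomial language that is not unary has Type I or III. A unary language with monic polynomials has Type I or II, since degrees of which no two are independent are all powers of one integer. An example with no type is $[S,<,2x,x^2]$.

Our main result is the following.

1. If $L$ has Type II, then its existential theory is $\Sigma_1$-complete and $\mathcal R\in Q_1EX[L]$.

These languages are still far weaker than $[+,\times]$.

2. If $L$ has Type II, then $Th(L)\equiv_T\emptyset''$. The set of correct answers to all queries about any given recursive set also has this degree.
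3. If $L$ is any unary polynomial language, then addition is not definable in $L$, and $\mathcal R\notin QEX_c[L]$ for every $c$.

Result 2 determines, for these languages and for sets, the oracle strength a teacher needs, a question raised in [9]. Result 3 shows that alternations of quantifiers cannot always be traded for mind changes as they can in $[+,\times]$. The other two types behave like the languages of [9].

4. If $L$ has Type I, then $Th(L)$ is decidable and $\mathcal R\notin QEX[L]$. (For polynomials of degree 1 this is due to Presburger and to [8].)
5. If $L$ has Type III, then plus and times are existentially definable in $L$. Hence $\mathcal R\in Q_1EX[L]$ and $\mathcal R\in Q_2EX_0[L]$.

| Type | Example of $\mathcal P$ | Degree of $Th(L)$ | $\mathcal R\in QEX[L]$ | $\mathcal R\in QEX_c[L]$ for some $c$ |
|---|---|---|---|---|
| I | $x^2,\ x^4+x^3$ | $\mathbf 0$ | no | no |
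| II | $x^2,\ x^3$ | $\mathbf 0''$ | yes | no |
| III | $x^2+y^2$ | $\mathbf 0^{(\omega)}$ | yes | yes |

Figure 1. Summary of the three types

## III. Definitions and technical lemmas

A *formula* does not mention $\mathcal F$ unless it is called a query. $W_e$ is the $e$-th r.e. set, and $\|t\|$ is the distance from $t$ to the nearest integer. We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ if $A\ll B\ll A$.

THEOREM 1. [4,15] From $e$ one can compute an integer polynomial $D$ such that $W_e=\{a:\exists\vec w\,[D(a,\vec w)=0]\}$.

THEOREM 2. [9, proofs of Proposition 9 and Theorem 10]

a) If the halting problem reduces to the existential theory of $L$, then $\mathcal R\in Q_1EX[L]$.

b) $\mathcal R$ can be learned with no mind changes from queries $\forall x\exists\vec w\,[D(x,\mathcal F(x),\vec w)=0]$, where $D$ ranges over integer polynomials.

We first express polynomial equations by configurations of lines. Consider three lines $t\mapsto\alpha_i(t-a_i)$, for $i=1,2,3$. Require that lines $i$ and $j$ meet above $t=b_l$ whenever $\{i,j,l\}=\{1,2,3\}$:

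$$\alpha_i(b_l-a_i)-\alpha_j(b_l-a_j)=0.\tag{1}$$

These are three linear equations in $\alpha_1,\alpha_2,\alpha_3$. Up to sign, their determinant is

$$E(a_1,b_1;a_2,b_2;a_3,b_3)=(b_1-a_2)(b_2-a_3)(b_3-a_1)-(b_1-a_3)(b_2-a_1)(b_3-a_2).$$

The equation $E=0$ is the classical relation of Desargues for a complete quadrangle.

A *system* is a finite set of conditions of the forms $z=0$, $z'=z+1$ and $E=0$, whose arguments are unknowns ranging over $\mathbb N$. A set $B$ is *bounded Diophantine* if it is given as $\{z:\exists\vec w\,[D(z,\vec w)=0]\}$, together with a number $c$ such that every $z\in B$ has a witness with entries at most $(z+2)^c$.

LEMMA 3. From a bounded Diophantine set $B$ one can compute a system with an unknown $z_0$, and a number $c\ge1$, with the following properties. In every solution, $z_0\in B$. For every $z\in B$ there is a solution with $z_0=z$ and all entries at most $(z+2)^c$.

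Proof: Direct calculation gives

$$E(x+1,y+1;\ 0,z+2;\ 1,z+1)=(z+1)(z-x-y),$$

$$E(0,0;\ 2z,2w;\ 2z+2,w)=4w(w-z^2-z).$$

By the first identity a system can express addition. In the second, put $z=x+1$ and require $w$ to be a successor. This expresses $w=x^2+3x+2$. So a system can express squaring, and hence multiplication. Write $D=0$ as an equality of two polynomials with natural coefficients, and evaluate both sides one operation at a time. Every unknown introduced is bounded by a known polynomial in $z$ and $\vec w$. ☒

The next lemma will place the lines where we want them. It is essential that $\delta$ depends only on the *number* of exponents, because the exponents will be chosen after $\delta$. The proof uses three standard estimates.

* *Sublevel sets* [3]. If $j\ge1$ and $|g^{(j)}|\ge c$ on an interval, then $|g|\le\tau$ on a subset of measure $O_j((\tau/c)^{1/j})$.
* *Van der Corput's test* [11, Theorem 2.2]. If $F$ is real and $C^2$, and $0<\Lambda\le|F''|\le K\Lambda$ on an interval $I$, then $\sum_{x\in I\cap\mathbb Z}e^{2\pi iF(x)}\ll K|I|\Lambda^{1/2}+\Lambda^{-1/2}+1$.
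* *The Erdős–Turán–Koksma inequality* [5, Theorem 1.21]. Given $N$ points $\vec v$ of $\mathbb R^k/\mathbb Z^k$ and an integer $M\ge1$, the proportion of the points in any box differs from the volume of the box by
$$O_k\Big(\frac1M+\sum_{0<\max|n_i|\le M}\Big|\frac1N\sum_{\vec v}e^{2\pi i\,\vec n\cdot\vec v}\Big|\Big).$$

LEMMA 4. Let $\eta_1,\dots,\eta_k\in[0.4,1.5]$ be distinct, let $C\ge1$, and put $\delta=1/(100k^3)$. Let $X$ be sufficiently large in terms of these data. Suppose that $F_1,\dots,F_k$ are real $C^2$ functions on $[X,2X]$, and that

$$|F_i''(x)-b_ix^{\eta_i-2}|\le CX^{\eta_i-5/2}$$

for constants $b_i$ with $1/C\le|b_i|\le C$. Then some integer $x\in[X,X+X^{1-\delta}]$ has $\|F_i(x)\|\le X^{-\delta}$ for all $i$.

Proof: Implied constants depend only on $C$ and the $\eta_i$. Put $M=\lfloor X^{1/(20k^2)}\rfloor$ and $\tau=X^{-1/10}$. Let $F=\sum n_iF_i$, where the $n_i$ are integers with $0<\max|n_i|\le M$, and let $B=\max|n_ib_i|X^{\eta_i-2}$. Then $X^{-1.6}\ll B\ll X^{-0.4}$. For $0\le s\le\log2$,

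$$F''(Xe^s)=B\big(g(s)+O(X^{-1/2})\big),\qquad g(s)=\sum_i\beta_ie^{(\eta_i-2)s},\qquad\max|\beta_i|=1.$$

The Vandermonde matrix of the numbers $\eta_i-2$ is invertible, so $\max_{j<k}|g^{(j)}(s)|\gg1$ at every $s$. The derivatives of order at most $k$ are $O(1)$. Hence $[0,\log2]$ splits into $O(1)$ intervals, on each of which one derivative of order less than $k$ is $\gg1$ in absolute value. So the set where $|g|\le\tau$ has measure $O(\tau^{1/k})$. By Rolle's theorem each equation $g=\pm\tau$ has at most $k$ roots, so this set and its complement consist of $O(1)$ intervals.

Now sum $e^{2\pi iF(x)}$ over the integers of $[X,X+X^{1-\delta}]$. The integers where $|g|\le\tau$ contribute $O(X\tau^{1/k})$. On each remaining interval, $B\tau/2\le|F''|\ll B$. Van der Corput's test bounds its contribution by

$$O\big(XB^{1/2}\tau^{-1/2}+(B\tau)^{-1/2}\big)=O(X^{0.85}).$$

So the whole sum is $O(X^{1-1/(10k)})$. For the points $(F_1(x),\dots,F_k(x))$, the error in the Erdős–Turán–Koksma inequality is therefore

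$$O\big(1/M+M^kX^{\delta-1/(10k)}\big)=O\big(X^{-1/(25k^2)}\big).$$

For large $X$ this is less than $X^{-1/(100k^2)}$, the volume of the box $[0,X^{-\delta})^k$. So that box contains one of the points. ☒

## IV. Asking questions using two polynomials of independent degrees

In this section $L$ contains unary polynomials $p,q$ of independent degrees $d,d'$. The set $H=\{d^id'^j:i,j\in\mathbb Z\}$ is dense in the positive reals.

A formula will use finitely many exponents $h\in H$, including $1$. Given these exponents, choose a power $N$ of $dd'$ so large that each $N/h$ equals $d^id'^j$ with $i,j\ge1$. Let $u_h$ be a composition of $i$ copies of $p$ and $j$ copies of $q$. It is a term of $L$ of degree $N/h$. For large real $x$ put

$$\phi_h(x)=u_h^{-1}(u_1(x)).$$

*Grid $h$* is the set of large reals $P$ for which $\phi_h(P)$ is an integer. That integer is the *name* of $P$. Grid 1 consists of the large integers, each of which is its own name. A *cell* is a half-open interval between consecutive points of a grid.

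A formula can quantify over points of a grid by quantifying over names above a fixed numeral. It passes to the next point by using $S$. If $P$ has name $y$ in grid $h$ and $P'$ has name $y'$ in grid $h'$, then $P<P'$ iff $u_h(y)<u_{h'}(y')$. So a formula can also compare points of different grids.

Expanding $u_h^{-1}$ at infinity shows that $\phi_h(x)$ is $\lambda_hx^h$ times a convergent power series in $x^{-1}$ and $x^{-h}$ with constant term 1. Here $\lambda_h>0$ is algebraic. Hence, for $0\le j\le3$,

$$\phi_h^{(j)}(x)=\lambda_h\,h(h-1)\cdots(h-j+1)\,x^{h-j}+O\big(x^{h-j-\min(1,h)}\big).\tag{2}$$

The constants in (2), and a threshold beyond which it holds, can be computed. Indeed $h$ is rational, so each proposed bound is a sentence about the real field and can be tested by Tarski's procedure [20].

Grids also serve to measure distances. Fix a rational $\epsilon>0$. For a rational $\nu<1$, choose $h\in H$ with $\nu-\epsilon<1-h<\nu$, and include it among the exponents. Write $P\sim_\nu Q$ if $P$ and $Q$ lie in equal or adjacent cells of grid $h$. A point lies in just one cell, so both $P\sim_\nu Q$ and its negation are expressed by existential formulas.

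LEMMA 5. Let $X$ be large and let $P\in[X/2,3X]$.

a) The cells of grid $h$ that meet $[X/4,4X]$ have length $\asymp X^{1-h}$. Some point of grid $h$ lies within $O(\|\phi_h(P)\|X^{1-h})$ of $P$.

b) If $|P-Q|\le X^{\nu-\epsilon}$ then $P\sim_\nu Q$. If $P\sim_\nu Q$ then $|P-Q|\le X^\nu$.

c) Suppose $P,P'$ are in grid $h$, $|P'-P|\le2$, and $n$ is an integer with $|n|\le X^{1/10}$. Then grid $h$ contains a point $P+n(P'-P)+O(n^2/X)$.

Proof: Part a) follows from $\phi_h'\asymp X^{h-1}$, and b) follows from a). For c), Taylor's formula gives

$$\phi_h\big(P+n(P'-P)\big)=\phi_h(P)+n\big(\phi_h(P')-\phi_h(P)\big)+O(n^2X^{h-2}).$$

The main term is an integer, so a) applies. ☒

The next lemma is the main step. It represents each unknown $z$ of a system by the integer $x+z$, where $x$ is a very large base point. The distances from the integers near $x$ to a nearby grid vary almost linearly, and these linear functions are the lines of (1).

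LEMMA 6. From bounded Diophantine sets $B_1,B_2$ one can compute a rational $\epsilon>0$ and existential formulas $\Phi_1(x),\Phi_2(x)$ of $L$ with the following property. There is a function $G(x)=\kappa x^\gamma$, with $\kappa>0$ and $0<\gamma<\epsilon$, such that for $m=1,2$:

a) If $\Phi_m(x)$ holds, then $|G(x)-z|\le4$ for some $z\in B_m$.

b) If $X$ is a sufficiently large real and $|G(X)-z|\le1$ for some $z\in B_m$, then $\Phi_m(x)$ holds for some integer $x\in[X,X+X^{1-2\epsilon}]$.

Proof: Apply Lemma 3 to both sets, with a common $c$. By adding trivial equations we may assume that each system has exactly $r\ge1$ equations $E=0$. Put

$$k=6r+1,\qquad\delta=\frac1{100k^3},\qquad\epsilon=\frac\delta{20}.$$

Choose $3r$ distinct exponents in $H\cap(\frac32-\epsilon,\frac32)$. In each system, assign three of the corresponding grids to each equation, using each grid once. Choose also $h_0\in H$ with $0<1-h_0<\epsilon/c$, and put $\gamma=1-h_0$ and $\kappa=1/(\lambda_{h_0}h_0)$. By (2), a cell of grid $h_0$ that begins within distance 1 of $x$ has length $G(x)+o(1)$.

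Write $\approx_j$ for $\sim_{-1/2-j\epsilon}$, and put $s_j=X^{-1/2-j\epsilon}$. For $P\in[X/2,3X]$, Lemma 5b says

$$|P-Q|\le s_{j+1}\ \Longrightarrow\ P\approx_jQ\ \Longrightarrow\ |P-Q|\le s_j.$$

The formula $\Phi_m(x)$ says that $x\ge x_0$, where $x_0$ is fixed below, and that there are integers $\hat z$, one for each unknown $z$ of system $m$, satisfying the following conditions.

1) For every unknown $z$, $x\le\hat z$ and $x\sim_{2\epsilon}\hat z$. For each condition $z=0$ we have $\hat z=x$, and for each condition $z'=z+1$ we have $\hat z'=\hat z+1$.

2) Grid $h_0$ has consecutive points $P<P'$ with $|P-x|\le1$ and $|P'-\hat z_0|\le2$.

3) For each equation $E(a_1,b_1;a_2,b_2;a_3,b_3)=0$, with its assigned grids $\Gamma_1,\Gamma_2,\Gamma_3$:

   i. each $\Gamma_i$ has points $P_i\approx_{15}\hat a_i$ and $P_i'\approx_3\hat a_i+1$;

   ii. $P_i'\not\approx_7\hat a_i+1$ for at least one $i$;

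   iii. whenever $\{i,j,l\}=\{1,2,3\}$, there are $Q\in\Gamma_i$ and $Q'\in\Gamma_j$ with $Q\approx_3\hat b_l$, $Q'\approx_3\hat b_l$ and $Q\approx_{15}Q'$.

This is an existential formula of $L$.

*Proof of a).* Suppose $\Phi_m(x)$ holds, and take $X=x$. Give each unknown $z$ the value $\hat z-x$. By 1), these values lie in $[0,X^{2\epsilon}]$ and satisfy the zero and successor conditions. By 2), $|G(x)-z_0|\le3+o(1)$. It remains to verify the equations $E=0$.

Fix one of them and put $\alpha_i=P_i'-\hat a_i-1$. By i and ii,

$$s_8<\max_i|\alpha_i|\le s_3.$$

Apply Lemma 5c to $P_i$ and $P_i'$ with $n=b_l-a_i$. Since $|n|\le X^{2\epsilon}$ and $|P_i-\hat a_i|\le s_{15}$, the grid $\Gamma_i$ contains a point

$$\hat b_l+\alpha_i(b_l-a_i)+O(s_{13}).$$

This point is within $O(s_1)$ of $\hat b_l$, and so is the point $Q$ of iii. The cells of $\Gamma_i$ have length $\gg X^{-1/2}$, whereas $s_1=o(X^{-1/2})$. So the two points are equal. The same argument identifies $Q'$. Now $Q\approx_{15}Q'$ gives

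$$\alpha_i(b_l-a_i)-\alpha_j(b_l-a_j)=O(s_{13}).$$

Thus the three equations (1) hold up to $O(s_{13})$. Multiply by the adjugate of their matrix, whose entries are $O(X^{4\epsilon})$. We get $E\alpha_i=O(s_9)$ for each $i$. Some $|\alpha_i|$ exceeds $s_8$, so $E=O(X^{-\epsilon})$. As $E$ is an integer, $E=0$ once $x$ is large.

All these estimates come explicitly from (2). So we can compute an $x_0$ beyond which they force every $E=0$ and $|G(x)-z_0|\le4$. Then $z_0\in B_m$.

*Proof of b).* Take a solution with $z_0=z$ and entries at most $(z+2)^c$. Since $c\gamma<\epsilon$, its entries are at most $X^\epsilon$ when $X$ is large. For each equation $E=0$, choose a real solution of (1) scaled so that $\max|\alpha_i|=s_6$. If $\Gamma_i$ has exponent $h$, form the two functions

$$\phi_h(x+a_i),\qquad\phi_h(x+a_i+1+\alpha_i)-\phi_h(x+a_i).$$

By (2) and the mean value theorem, they satisfy the hypothesis of Lemma 4 with exponents $h$ and $h-1$. The constant $C$ does not depend on $X$ or on the solution. Add the function $\phi_{h_0}(x)$, with exponent $h_0$. This makes $6r+1$ functions with distinct exponents in $[0.4,1.5]$. Lemma 4 gives an integer $x\in[X,X+X^{1-20\epsilon}]$ at which each function is within $X^{-20\epsilon}$ of an integer.

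Put $\hat z=x+z$ for each unknown. Then 1) holds. By Lemma 5a, grid $h_0$ has a point $x+o(1)$. Its next point is $x+G(x)+o(1)=x+G(X)+o(1)$, so 2) holds.

Each $\Gamma_i$ has exponent greater than $\frac32-\epsilon$. By Lemma 5a it has points

$$P_i=\hat a_i+O(s_{19}),\qquad P_i'=\hat a_i+1+\alpha_i+O(s_{19}).$$

These satisfy i and ii. By Lemma 5c, $\Gamma_i$ also has a point

$$\hat b_l+\alpha_i(b_l-a_i)+O(s_{18}).$$

This point is within $O(s_5)$ of $\hat b_l$. By (1), it is within $O(s_{18})$ of the corresponding point of $\Gamma_j$. So iii holds. ☒

THEOREM 7. If $L$ has Type II, then its existential theory is $\Sigma_1$-complete, $Th(L)$ is $\Pi_2$-hard, and $\mathcal R\in Q_1EX[L]$.

Proof: Given $e$, take $D$ from Theorem 1, with $\vec w$ nonempty. Let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function, and put

$$A_1=\{\langle a,t\rangle:\exists\vec w\,[\max\vec w\le t\wedge D(a,\vec w)=0]\},$$

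$$A_2=\{\langle a,t\rangle:\exists\vec w\,[\max\vec w<t\wedge D(a,\vec w)=0]\}.$$

Apply Lemma 6 to the bounded Diophantine sets

$$B_1=\{100n:n\in A_1\},\qquad B_2=\{z:|z-100n|\le10\text{ for some }n\in A_2\}.$$

If $W_e$ is empty then so is $B_1$, and $\exists x\,\Phi_1(x)$ is false by a). Otherwise $B_1$ is infinite, and $\exists x\,\Phi_1(x)$ is true by b). This proves $\Sigma_1$-completeness. Theorem 2a now gives $\mathcal R\in Q_1EX[L]$.

The set $A_1-A_2$ has exactly one element for each element of $W_e$. Let $\Psi(x)$ be

$$\Phi_1(x)\wedge\neg\exists x'\,[x\sim_{1-\epsilon}x'\wedge\Phi_2(x')].$$

We show that $\Psi$ holds of infinitely many $x$ iff $A_1-A_2$ is infinite. Since $\{e:W_e\text{ is infinite}\}$ is $\Pi_2$-complete, this will finish the proof.

Let $n\in A_1-A_2$ be large, and choose $X$ with $G(X)=100n$. By b), $\Phi_1(x)$ holds for some $x\in[X,X+X^{1-2\epsilon}]$. If $x\sim_{1-\epsilon}x'$ then $G(x')=100n+o(1)$, because $\gamma<\epsilon$. By a), $\Phi_2(x')$ would then imply $n\in A_2$. So $\Psi(x)$ holds.

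Conversely, let $x$ be large and satisfy $\Psi$. By a), $|G(x)-100n|\le4$ for some $n\in A_1$. If $n\in A_2$ then $\lfloor G(x)\rfloor\in B_2$, and b) with $X=x$ gives an $x'$ that contradicts $\Psi(x)$. So $n\in A_1-A_2$. This $n$ tends to infinity with $x$. ☒

COROLLARY 8. It is undecidable whether a finite set of conditions of the forms $y=x+1$, $y=x^2$, $y=x^3$ and $x<y$ has a solution in $\mathbb N$.

Proof: Take $L=[S,<,x^2,x^3]$. Numerals occur in $\exists x\,\Phi_1(x)$ only as lower bounds, and these can be expressed by chains of successors. Give each subterm its own variable, remove negations by using the linear order, and pass to disjunctive normal form. Remove equalities between variables by identifying the variables. The sentence is true iff one of the finitely many resulting sets of conditions has a solution. ☒

## V. Limits on questions using unary polynomials

In this section $L$ is any unary polynomial language. We identify a set $A$ with its characteristic function. By distinguishing cases, a query about $A$ can be rewritten with a predicate for $A$ in place of $\mathcal F$.

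Call $s:\mathbb N\to\mathbb N$ *monotone* if it is recursive, nondecreasing and unbounded. Then $s^-(y)=\min\{x:s(x)\ge y\}$ is also monotone, and

$$s(z)<y\iff z<s^-(y),\qquad y<s(z)\iff z\ge s^-(y+1).\tag{3}$$

A *simple* formula is a Boolean combination of conditions $x\in U$ and $s(x)<t(y)$, where $U$ is recursive and $s,t$ are monotone, all given by programs. The next lemma is an effective form of the elimination of quantifiers for monotone relations, for which see Simon [19].

LEMMA 9. With oracle $\emptyset''$ one can eliminate quantifiers from any first order combination of simple formulas.

Proof: It suffices to eliminate $\exists z$ from a conjunction of conditions and negated conditions. Those that involve only $z$ define a recursive set $U$. By (3), those that relate $z$ to another variable have the form $l_i\le z$ or $z<v_j$, where $l_i$ and $v_j$ are monotone functions of the other variable. Include the bound $l_0=0$.

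Ask the oracle whether $U$ is finite. If it is, use the oracle to list $U$, and take a disjunction over its elements. If it is not, the function $g(y)=\min\{z\in U:z\ge y\}$ is monotone. A suitable $z$ then exists iff $g(l_i)<v_j$ for all $i$ and $j$. ☒

THEOREM 10. Let $L$ be a unary polynomial language. Addition is not definable in $L$. For each recursive set $A$, the set of true queries about $A$ is recursive in $\emptyset''$. If $L$ has Type II, then this set and $Th(L)$ both have degree $\mathbf 0''$.

Proof: Atomic queries about $A$ are simple formulas. Lemma 9 gives the upper bound, and Theorem 7 gives the lower bound.

If addition were definable, then $x+y=z$ would be equivalent to a simple formula $\theta$. Color each pair $(x,y)$ by the truth values at $(x,y,x+y)$ of the conditions in $\theta$. By Gallai's theorem, the two-dimensional form of van der Waerden's theorem, some pairs $(x,y)$, $(x+n,y)$, $(x,y+n)$ with $n>0$ have the same color. Each condition mentions at most two variables. So it has that same truth value at $(x,y,x+y+n)$. Hence $\theta$ holds of this triple, a contradiction. ☒

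For mind changes we use Gaifman's theorem [6]. In a relational structure, call two elements adjacent if they occur together in a tuple of some relation. From a formula $\chi(y)$ of quantifier rank at most $k$ one can compute finitely many *local* formulas, whose truth at $y$ depends only on the ball of radius $7^k$ about $y$. Two elements of one structure that agree on these local formulas agree on $\chi$.

LEMMA 11. Let $\psi_0,\psi_1,\dots$ effectively list all queries. One can compute finite intervals $J_0<J_1<\cdots$, and distinct $a_j,b_j\in J_j$, such that for all $i\le j$ and all sets $Y$ disjoint from $J_j$,

$$Y\cup\{a_j\}\models\psi_i\iff Y\cup\{b_j\}\models\psi_i.$$

Proof: Fix $j$. For $i\le j$, write "$Y\cup\{y\}\models\psi_i$" as a relational formula $\chi_i(y)$. It uses $<$, the graphs of the operations, and unary predicates for $Y$ and the numerals. Let $k$ bound the quantifier ranks, and put $R=7^k$.

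We will cut $\mathbb N$ into consecutive intervals $I_{-R-1},\dots,I_{R+1}$, the last of them infinite. Add a predicate for each interval, and replace $<$ by its restriction to pairs in the same interval. The old order has a quantifier-free definition in the new vocabulary, so rewriting the $\chi_i$ does not change their ranks. Let $n$ be the total number of local formulas that Gaifman's theorem gives for them. These formulas do not depend on where the cuts are made.

Make the cuts so that $I_{-R-1}$ contains the earlier intervals $J_i$, each operation maps each interval into the union of it and the next, and $|I_0|>2^n$. This is possible because each operation $p$ is increasing and has $p(x)\ge x$. Put $J_j=I_{-R}\cup\dots\cup I_R$.

The ball of radius $R$ about a point of $I_0$ lies in $J_j$. So the truth values of the local formulas at that point can be computed, and they do not depend on $Y$. Two points of $I_0$ have the same truth values. Let these be $a_j$ and $b_j$. ☒

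THEOREM 12. If $L$ is a unary polynomial language, then $\mathcal R\notin QEX_c[L]$ for every $c$.

Proof: Suppose a QIM $M$ learns all recursive sets. Run $M$ on $\{a_j:j\in\mathbb N\}$ until it outputs a correct program. Choose $j$ larger than the index of every query asked so far, and replace $a_j$ by $b_j$. By Lemma 11, all the answers already given are correct for the new recursive set. So $M$, continued on the new set, must change its mind and output a program for it. Repeating this with larger and larger $j$ forces any given number of mind changes on some recursive set. ☒

## VI. Asking questions using iterates of one leading monomial

Fix $\mu(x)=ax^d$ with $a\ge1$ and $d\ge2$, and put $\rho=\mu^-$. Exponents on functions denote iteration, and $\mu^{-k}$ is the real inverse of $\mu^k$. *Periodic* means ultimately periodic.

A nondecreasing $t:\mathbb N\to\mathbb N$ has *level* $k$ if, for some modulus, it eventually agrees on each residue class with a rational polynomial whose leading monomial is $\mu^k$. Such functions have finite descriptions, and levels add under composition. The functions $\max(x+c,0)$, for $c\in\mathbb Z$, have level 0. Let $L^*$ have $<$, all functions that have a level, and all periodic sets.

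LEMMA 13. Let $s$ have level $k$ and $t$ have level $l$. The following hold effectively.

a) $\{x:s(x)<t(x)\}$ is periodic, and the preimage under $s$ of a periodic set is periodic.

b) If $k\le l$, then $s^-\circ t$ has level $l-k$.

c) If $k>l$, then $|s^-(t(x))-\rho^{k-l}(x)|$ is bounded.

Proof: A polynomial eventually has constant sign, and an integer-valued polynomial is periodic modulo any integer. This gives a).

For some $C$ and all large $x$ we have $\mu^k(x-C)\le s(x)\le\mu^k(x+C)$, and similarly for $t$. Hence $s^-(t(x))=\mu^{-k}(t(x))+O(1)$. If $k>l$, this is $\mu^{l-k}(x)+O(1)$, and so is $\rho^{k-l}(x)$. This gives c).

If $k\le l$, then on each residue class the binomial series gives

$$\mu^{-k}(t(x))=\mu^{l-k}(x)\big(t(x)/\mu^l(x)\big)^{1/d^k}=r(x)+o(1),$$

where $r$ is a rational polynomial with leading monomial $\mu^{l-k}$. So $s^-(t(x))-\lfloor r(x)\rfloor$ is bounded. It is at most $c$ iff $s(\lfloor r(x)\rfloor+c)\ge t(x)$, and this condition is periodic as in a). This gives b). ☒

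A *$\rho$-term* is an expression $t(\rho^j(x))$ in which $t$ has a level. Its *depth* is $j$. A *basic* formula has the form $u<v$ or $u\in U$, where $u,v$ are $\rho$-terms and $U$ is periodic. For a single polynomial, the decidability that follows from the next lemma is due to Semenov [18].

LEMMA 14. Every formula of $L^*$ is effectively equivalent to a Boolean combination of basic formulas. In particular, $Th(L^*)$ is decidable.

Proof: We eliminate $\exists z$ from such a combination by induction on the greatest depth $J$ of a term in $z$.

First we simplify the basic formulas that contain a term $s(z)$ of depth 0. The formula $s(z)\in U$ is a periodic condition on $z$. Up to negation, every other one can be written $s(z)<t(w)$ with $w=\rho^j(x)$. Let $k$ and $l$ be the levels of $s$ and $t$.

*Case 1.* $w$ is $z$ itself. The condition is periodic, by Lemma 13a.

*Case 2.* $w$ is not $z$ itself, and $k\le l$. The condition is $z<s^-(t(w))$. The right side is a $\rho$-term of depth $j$, by Lemma 13b.

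*Case 3.* $k>l$ and $x$ is $z$. Since $w\le z$, the condition fails for all $z$ beyond a computable bound. So it is periodic.

*Case 4.* $k>l$ and $x$ is another variable. Let $C$ be the bound in Lemma 13c, and put $v_c=\max(\rho^{k-l}(w)+c,0)$. The condition is equivalent to

$$z<v_{-C}\ \vee\bigvee_{|c|\le C}\big[z=v_c\wedge s(v_c)<t(w)\big].$$

Now $z$ occurs at depth 0 only in conditions $z\in U$ and $z<v$, where $v$ is not a term of depth 0 in $z$. If $J>0$, introduce an existentially quantified variable $z'$ for $\rho(z)$. Replace each $\rho^j(z)$ with $j\ge1$ by $\rho^{j-1}(z')$. Add the requirements that $z\le\mu(z')$, and that either $z'=0$ or $\mu(z'-1)<z$. After this step $z$ occurs only in conditions $z\in U$ and $z<v$, with no $z$ in $v$.

Let $C'$ be the sum of a common threshold and a common period for the sets $U$. If there is a witness $z$, then the least one has the form $c$ or $v+c$ with $0\le c\le C'$. Substituting these finitely many candidates eliminates $z$. The remaining quantifier $\exists z'$, if present, has depth at most $J-1$. ☒

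The last step is to find sets about which questions are useless. Very sparse sets were used for this purpose in [8]. The restriction of quantifiers below follows the method of Benedikt and Libkin [1].

THEOREM 15. If $L$ has Type I, then $Th(L)$ is decidable and $\mathcal R\notin QEX[L]$.

Proof: If all the polynomials have degree 1, then $L$ is definable in Presburger arithmetic, and $\mathcal R\notin QEX[+,<]$ by [8]. Otherwise $L$ is contained in some $L^*$, so it is decidable by Lemma 14.

Call a query about a nonempty set $A$ *restricted* if it consists of quantifiers over $A$ followed by a formula $\theta$ of $L^*$. We claim that every query, possibly with free variables $\vec y$, is effectively equivalent to a restricted one. The query $t\in A$ is equivalent to $(\exists x\in A)[x=t]$, and Boolean operations cause no difficulty. So consider $\exists z$ in front of a restricted query.

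By Lemma 14 and (3), we may assume that $z$ occurs in $\theta$ only in conditions on $z$ alone and in comparisons $z<w(x)$. Here $x$ is another variable and $w$ is one of finitely many definable functions. The conditions on $z$ alone divide $\mathbb N$ into finitely many definable classes. Given a witness $z$, let $v$ be the largest number at most $z$ that is either $0$ or a value $w(x)$ with $x$ in $A$ or in $\vec y$. The least member of the class of $z$ that is at least $v$ satisfies the same conditions and comparisons as $z$. So it is also a witness. Hence $\exists z$ can be replaced by a finite disjunction of substitutions $z=g(x)$, where $g$ is definable and $x$ is either in $\vec y$ or existentially quantified over $A$. This proves the claim.

List the formulas $\theta_0,\theta_1,\dots$ of $L^*$ with one free variable, and the $\rho$-terms $u_0,u_1,\dots$ in one variable. Using decidability, compute infinite definable sets $U_0\supseteq U_1\supseteq\cdots$ such that $\theta_j$ has constant truth value on $U_j$. Then compute $a_0<a_1<\cdots$ with $a_j\in U_j$ and

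$$u_i(a_j)>u_{i'}(a_{j-1})\qquad\text{for all }j\ge1\text{ and }i,i'\le j.$$

For $\beta:\mathbb N\to\{0,1\}$, let $A_\beta=\{a_{2j+\beta(j)}:j\in\mathbb N\}$.

Consider a restricted sentence whose matrix is a Boolean combination of basic formulas. We can compute an $n$ with two properties. The one-variable conditions in the matrix have known constant truth values on $a_n,a_{n+1},\dots$. A comparison between terms in $a_j$ and $a_{j'}$, where $j>j'$ and $j\ge n$, always makes the term in $a_j$ the larger. So from the first $n$ values of $\beta$ we can translate the sentence, as a statement about $A_\beta$, into a sentence about $(\mathbb N,<)$ with numerals. We can then decide it.

Thus a passive learner that reads $\beta$ can answer every query about $A_\beta$. It can also convert a program for $A_\beta$ into one for $\beta$, because $\beta(j)=1$ iff $a_{2j+1}\in A_\beta$. If $\mathcal R$ were in $QEX[L]$, then all recursive $\beta$ could be learned passively. This is impossible by Gold's theorem [10]. ☒

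## VII. Asking questions using a polynomial in several variables

J. Robinson [17] defined addition from successor and multiplication, and Korec [14] lists many particular structures in which plus and times are first order definable. Here we obtain existential definitions in every language $L$ of Type III.

By identifying variables and substituting 1 for variables, we get a unary term $q$ of degree at least 2 and a term $p_1(x,y)$ in which both variables occur. We use two further terms.

The first is $b(x,y)=p_1(p_1(1,x),p_1(y,1))$. It has the same degree in $x$ as in $y$. So both variables occur in its homogeneous part $b_0$ of highest degree. Both partial derivatives of $b_0$ are therefore positive at $(1,1)$. Put $\gamma=\partial_yb_0(1,1)/\partial_xb_0(1,1)$.

The second is

$$p(x,y)=q(p_1(x,y+1))=\sum_{i\le D}c_i(y)x^i,$$

where $c_D(y)\ge1$ for all $y\in\mathbb N$. Let $m$ be the largest index for which $c_m$ is not constant, and put $c=c_m$. Since $p$ has a monomial divisible by $xy$, we have $m\ge1$.

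LEMMA 16. For each $n$ there is an existential formula in $y_1,\dots,y_n,y_1',\dots,y_n'$ that is true when

$$\Delta=\sum_ic(y_i)-\sum_ic(y_i')$$

is positive and false when $\Delta$ is negative.

Proof: The notation $O^*$ allows a factor that is polynomial in the arguments of the formula being built. That formula will assert that there is a large $Z$ such that certain numbers determined by $Z$ pass a test. Using iterates of $q$, it can require $Z$ to exceed any fixed polynomial in its arguments. A phrase "the largest $x$ with $t(x)\le v$" is expressed by $t(x)\le v<t(x+1)$.

*Case 1: $m<D$.* Put $x_0=p(Z,0)$. Then $x_0\asymp Z^D$, and

$$p(Z,y)=x_0+(c(y)-c(0))Z^m+O^*(Z^{m-1}).$$

Let $x_i$ be the largest integer with

$$b(x_i,p(Z,y_i'))\le b(x_{i-1},p(Z,y_i)).$$

Within distance $O^*(Z^m)$ of $(x_0,x_0)$, each partial derivative of $b$ equals that of $b_0$ at $(x_0,x_0)$ times $1+O^*(1/Z)$. By the mean value theorem and induction,

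$$x_i-x_{i-1}=\gamma\,(c(y_i)-c(y_i'))Z^m+O^*(Z^{m-1}).$$

The rounding error is absorbed because $m\ge1$. So $x_n-x_0=\gamma\Delta Z^m+O^*(Z^{m-1})$. Since $\Delta$ is an integer, the test $x_n>x_0$ works.

*Case 2: $m=D$.* Let $\sigma(x;w,w')$ be the largest $x'$ with $p(x',w')\le p(x,w)$. Since $p(x,w)^{1/D}=c(w)^{1/D}x+O^*(1)$, we have

$$\sigma(x;w,w')=\big(c(w)/c(w')\big)^{1/D}x+O^*(1).$$

This first lets us compare products. Start with a number that is large in terms of given $w_i,w_i'$. Apply the maps $\sigma(\cdot\,;w_i,w_i')$ in turn, and test whether the result exceeds the starting number. If $\prod c(w_i)$ and $\prod c(w_i')$ are unequal, their ratio differs from 1 by at least an inverse polynomial. So we obtain an existential formula that is true when $\prod c(w_i)>\prod c(w_i')$ and false when $\prod c(w_i)<\prod c(w_i')$.

Now let $v_y$ be the result of applying $\sigma(\cdot\,;0,y)$ to $Z$ exactly $D$ times. Then $v_y=Zc(0)/c(y)+O^*(1)$, and

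$$\log\frac{c(v_y+1)}{c(v_y)}=\frac{\deg c}{v_y}+O(v_y^{-2})=\frac{\deg c}{c(0)Z}\,c(y)+O^*(Z^{-2}).$$

Hence, if $\Delta\ne0$ and $Z$ is large, $\Delta$ has the same sign as

$$\prod_ic(v_{y_i}+1)\,c(v_{y_i'})-\prod_ic(v_{y_i})\,c(v_{y_i'}+1).$$

The formula for comparing products supplies the test. ☒

THEOREM 17. If $L$ has Type III, then plus and times are existentially definable in $L$. Consequently $Th(L)\equiv_T\emptyset^{(\omega)}$, $\mathcal R\in Q_1EX[L]$, and $\mathcal R\in Q_2EX_0[L]$.

Proof: The forward difference of $c$ of order $\deg c-1$ is a function $\ell(y)=\alpha y+\beta$ with $\alpha>0$. It is an integer combination of $c(y),c(y+1),\dots$. So

$$2\ell(z)+\ell(0)+\ell(1)-2\ell(x)-2\ell(y)=\alpha\big(2(z-x-y)+1\big)$$

is an integer combination of values of $c$ at terms of $L$, with coefficients that sum to zero. It therefore has the form $\Delta$. It is never zero, and it is positive iff $x+y\le z$. Lemma 16, applied to $\Delta$ and to $-\Delta$, gives existential definitions of $x+y\le z$ and of its negation. Now $x+y=z$ iff $x+y\le z$ and not $S(x)+y\le z$.

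With addition available, the forward difference of $q$ of order $\deg q-2$ is existentially definable. It is a quadratic, so squaring is existentially definable. Multiplication follows from $(x+y)^2=x^2+2xy+y^2$. The consequences follow from Theorems 1 and 2. ☒

## VIII. Conclusions

A learner does not need to express addition in order to learn every recursive function. Successor, less than, and any two of our unary polynomials with independent degrees are enough. The price is paid in mind changes. By Theorems 12, 15 and 17, a polynomial language permits learning all of $\mathcal R$ with a bounded number of mind changes exactly when it has Type III. This last statement covers every polynomial language.

For learning in the limit, one family remains unclassified. It consists of the unary languages, not all of degree 1, whose degrees are powers of one integer but whose leading monomials are not iterates of one monomial. Section V applies to these languages, but we do not know whether their theories are decidable or whether they permit learning all of $\mathcal R$. They already express hard questions of number theory. In $[S,<,2x,x^2]$ one can ask whether

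$$(2^kx^2-1)^2<2^{2k+1}y^4<(2^kx^2+1)^2$$

has a solution in positive integers. The answer is yes for every $k$ iff the continued fraction of $2^{1/4}$ has unbounded partial quotients.

Theorem 10 determines the strength of the teacher only when sets are being learned. It would be of interest to determine it for arbitrary recursive functions in languages of Type II, and to extend the classification to polynomials with negative coefficients.
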